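# Fluctuations in Random Feature Models: A Central Limit Theorem for General Convex Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The training and generalization errors of random features regression with a separable, strongly convex penalty are known to converge to values given by a four-dimensional scalar problem. We determine the next order. For smooth penalties, these errors and the empirical averages of the coefficients satisfy a joint central limit theorem. It is centered at the scalar prediction, and its covariance is computed from the same scalar problem. The inputs may be deterministic, subject to norm bounds, and the noise need not be Gaussian. The proof rests on a Gaussian replacement theorem whose error, for $m$ features, is $m^{-1+\delta}$ for every $\delta>0$. For nonsmooth penalties such as the elastic net, we obtain the same limit law centered at the mean.

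## 1 Introduction

The random features (RF) model of Rahimi & Recht (2007) is a two-layer network in which only the second layer is trained. It is one of the few nonlinear models whose double descent curve can be computed. Mei & Montanari (2022) computed it for the ridge penalty. The main theorem of Bosch, Panahi, Özçelikkale & Dubhashi (2022, Theorem 4.2) treats general convex penalties. It expresses the limiting errors and the limiting distribution of the coefficients through four scalars and a proximal operator.

That theorem is a law of large numbers. It does not say how far one trained network lies from the predicted curve, or why averaged simulations match the curve at moderate sizes. Both questions concern the scale $m^{-1/2}$, where the usual two tools lose too much. Known Gaussian replacement bounds for this model have errors at least this large. The auxiliary problem of the convex Gaussian min-max theorem (CGMT) has the right limit but the wrong variance. We sharpen both steps.

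### 1.1 Main results

- Theorem 4.1 replaces the features by Gaussian ones with an error of $m^{-1+\delta}$ in the normalized optimal value.
- Theorem 4.2 strengthens the law of large numbers of Bosch et al. to a joint central limit theorem with explicit covariance. It also shows that the bias of the scalar prediction is of smaller order than the fluctuations. Gaussian inputs are not required.
- Theorem 4.3 extends the limit law to nonsmooth penalties, including the elastic net. Here we center at the mean, and we do not prove that the bias is negligible at this scale.
- For isotropic Gaussian inputs, Corollary 5.1 reduces the centering and the variance to low-dimensional integrals. It shows that $m^{-1/2}$ is the exact order of the fluctuations of the generalization error.

As in the published version of their work (Bosch et al., 2023), the activation is odd and the penalty is separable. Unlike them, we assume that the noise and the true coefficients have moments of all orders, and we do not treat the pure LASSO.

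## 2 Related Works

Gaussian equivalence for RF models was proved by Hu & Lu (2023), with an error of $m^{-1/2}\operatorname{polylog}m$ in the normalized optimal value, and by Montanari & Saeed (2022). Later work covers deep models (Bosch, Panahi & Hassibi, 2023), quadratic scaling (Wen et al., 2025), and nonsmooth penalties with non-Gaussian features (Zhang et al., 2026). These are first-order results. Louart, Liao & Couillet (2018) analyzed the ridge penalty with deterministic inputs by using the independence of the hidden units. We adopt that viewpoint.

Limit laws are known for the risk of minimum-norm least squares (Li, Xie & Wang, 2021) and for subsampled ridge regression (Lam, Dörnemann & Dette, 2026). Louart (2026) proves a central limit theorem for linear functionals of M-estimators with a quadratic regularizer. We are not aware of a limit law for the training or generalization error of RF regression under a non-quadratic penalty.

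Our proofs use several known ideas. They are Lindeberg replacement with leave-one-out expansions, as in Hu & Lu (2023), and the Gaussian covariance identity, as in Chatterjee (2009). Interpolating the characteristic function of a free energy goes back to Guerra & Toninelli (2002). The term that we subtract from the CGMT variance corresponds to the extra scalar Gaussian in the inequality of Gordon (1985).

## 3 Random Features and Preliminaries

Let $w_1,\dots,w_m$ be independent $N(0,I_d)$ vectors, and set
$$\hat y(z;\theta)=\frac1{\sqrt m}\sum_{j=1}^m\theta_j\,\sigma\big(\langle w_j,z\rangle/\sqrt d\big).$$
The training inputs $z_1,\dots,z_n$ are deterministic, and test inputs have law $\pi$. The labels are $y_i=\hat y(z_i;\theta^*)+\nu_i$, and
$$\hat\theta=\arg\min_\theta\ \frac12\sum_{i=1}^n\big(y_i-\hat y(z_i;\theta)\big)^2+\sum_{j=1}^m r(\theta_j).\tag{1}$$
Up to normalization, this is the estimator of Bosch et al. (2022). Its errors are
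$$\mathcal E_{\rm train}=\frac1n\sum_i\big(y_i-\hat y(z_i;\theta)\big)^2,\qquad \mathcal E_{\rm gen}=\sigma_\nu^2+\int \hat y(z;\theta-\theta^*)^2\,d\pi(z).$$

Call a Borel function $f(\theta,\theta^*)$ *regular* if $|f|\le C(1+\theta^2+\theta^{*2})$ and its $\theta$-derivatives of orders 2, 3 and 4 are continuous and bounded. We let $m\to\infty$ under the following assumptions, with constants independent of $m$.

- **A1.** $\sigma$ is odd and has continuous bounded derivatives of orders 1, 2 and 3.
- **A2.** $n\le Cm$, $|z_i|^2\le Cd$, and $\int(|z|^2/d)^k d\pi\le C_k$ for all $k$. Moreover,
$$\Big\|\sum_i z_iz_i^T+m\int zz^Td\pi\Big\|\le Cd,\qquad \sum_i\mathbb E\,\sigma\big(\langle w_1,z_i\rangle/\sqrt d\big)^2\ge m/C.$$
- **A3.** $(\nu_i)$ and $(\theta_j^*)$ are i.i.d. sequences with fixed laws and moments of all orders. They are independent of each other and of the weights. Also $\mathbb E\nu_i=0$ and $\mathbb E\nu_i^2=\sigma_\nu^2>0$.
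- **A4.** $r$ is regular and $r''\ge\kappa>0$.

For real $s_1,s_2$ and a regular $f$, we study
$$T(\theta)=\frac{s_1n}2\,\mathcal E_{\rm train}+\frac{s_2m}2\,(\mathcal E_{\rm gen}-\sigma_\nu^2)+\sum_jf(\theta_j,\theta_j^*).\tag{2}$$

**Operator notation.** Let $\mu$ be the sum of counting measure on the training set and of $m\pi$ on a separate copy of $\mathbb R^d$. Put $\mathcal H=L^2(\mu)=\mathbb R^n\oplus L^2(m\pi)$. Let $P$ be the projection onto $\mathbb R^n$, and extend $\nu$ by zero to an element of $\mathcal H$. Define
$$(Zw)(z)=\langle z,w\rangle/\sqrt d,\qquad x_j=\sigma(Zw_j),\qquad K=\mathbb E\,x_j\otimes x_j.$$
Let $A:\mathbb R^m\to\mathcal H$ have columns $A_j=x_j/\sqrt m$. With $e=\theta-\theta^*$, $\xi=\nu-Ae$ and $B=s_1P+s_2P^\perp$, we have $T=\frac12\langle\xi,B\xi\rangle+\sum_jf(\theta_j,\theta_j^*)$.

A problem
$$F(A)=\min_e\ \tfrac12\langle\xi,S\xi\rangle+\sum_j\varphi_j(e_j),\qquad \varphi_j(e)=\varphi(\theta_j^*+e,\theta_j^*),\tag{3}$$
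is *admissible* if $S$ is a combination of $P$ and $P^\perp$ with coefficients in $[0,2]$, and $\varphi$ is regular and uniformly strongly convex in $\theta$.

**Conventions.** We write $Y=O_*(a)$ if $\|Y\|_{L^k}\le C_ka$ for all $k$. We write $Y\prec a$ if $Y=O_*(m^\delta a)$ for all $\delta>0$. The relation $\prec$ is preserved by maxima over $O(m)$ terms.

For a standard Gaussian vector $w$, an independent copy $w'$, and $w_s=sw+\sqrt{1-s^2}\,w'$, we use
$$\|Y-\mathbb EY\|_{L^k}\le C_k\|\nabla Y\|_{L^k},\qquad \operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\langle\nabla Y(w),\nabla Y'(w_s)\rangle\,ds.\tag{4}$$
These facts and Gaussian integration by parts are dimension free, so they apply in $\mathcal H$.

Since $\|Z\|\le C$ and $x_j$ is an odd Lipschitz function of $w_j$,
$$\|K\|\le C,\quad \operatorname{tr}K\le Cm,\quad \langle v,A_j\rangle=O_*(|v|/\sqrt m)\ \text{ for fixed }v,\quad \|A\|=O_*(1).\tag{5}$$
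For the last bound, fix a unit vector $e$. Then $|Ae|$ has bounded mean and is $C/\sqrt m$-Lipschitz in the weights, so a net argument applies. The same bounds hold if some $x_j$ are replaced by independent $N(0,K)$ vectors. By strong convexity, the solution of (3) has $|e|+|\xi|=O_*(\sqrt m)$.

## 4 Main results

### 4.1 Universality by Gaussian Replacement

Let $A^G$ have independent $N(0,K/m)$ columns, independent of $(\nu,\theta^*)$.

**Theorem 4.1 (Second-order Gaussian replacement).** *Assume A1–A3. Let $F=(F_1,\dots,F_k)$ be the values of a fixed number of admissible problems. If the derivatives of $\Phi:\mathbb R^k\to\mathbb C$ of orders 1, 2 and 3 are bounded by $L$, then for every $\delta>0$,*
$$\big|\mathbb E\,\Phi(F(A))-\mathbb E\,\Phi(F(A^G))\big|\le C_\delta\,L\,m^{\delta}.$$

The values $F_l$ are of order $m$ and fluctuate on the scale $\sqrt m$. The error is therefore far below the fluctuations.

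#### 4.1.1 Proof sketch

We replace one hidden unit at a time. Up to an error of order $1/m$, a unit acts through a linear form and a quadratic form in its feature vector. Three corrections could be of order $m^{-1/2}$: a cubic form, the correlation between the two forms, and the non-Gaussianity of the linear form. Each is governed by an odd function of the weight vector whose gradient is of order $1/m$. By (4), each is then of order $1/m$. The full proof is in Appendix B.

### 4.2 Gaussian Fluctuations

Let $p=(a,b,c,\chi)\in(0,\infty)^4$. Let $g\sim N(0,K)$ and $h\sim N(0,I_m)$ be independent of each other and of $(\nu,\theta^*)$. Put
$$G=(I+\chi PKP)^{-1}P,\qquad \Lambda(\chi)=\frac{\operatorname{tr}KG}m,\qquad \Omega(\chi)=\frac{\sigma_\nu^2\operatorname{tr}G}m.$$
The scalar problem is to find the critical point of
$$\psi(p)=\tfrac12\big[\Omega(\chi)+a^2\Lambda(\chi)-ca^2+\chi b^2\big]+\mathbb E\min_{e\in\mathbb R}\Big\{r(\theta_1^*+e)+\tfrac c2e^2-bh_1e\Big\}.\tag{6}$$
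Let $\bar e_j$ be the minimizer in (6) for the pair $(\theta_j^*,h_j)$. The critical point equations are
$$c=\Lambda(\chi),\qquad b^2=-\Omega'(\chi)-a^2\Lambda'(\chi),\qquad a^2=\mathbb E\bar e_1^2,\qquad b\chi=\mathbb Eh_1\bar e_1.\tag{7}$$
They have a unique solution (Lemma A.1). The decoupled version of $T$ is given by
$$\bar u=G(\nu-ag),\qquad \bar\xi=\nu-ag-\chi K\bar u,\qquad \bar T=\tfrac12\langle\bar\xi,B\bar\xi\rangle+\sum_jf(\theta_j^*+\bar e_j,\theta_j^*).$$
Write $\mathsf t(p)=\mathbb E\bar T/m$. At the solution of (7), define
$$\mathsf t_m=\mathsf t(p),\qquad \dot p=(\dot a,\dot b,\dot c,\dot\chi)=-(\nabla^2\psi)^{-1}\nabla\mathsf t,$$
$$\mathcal L=\bar T-\dot a\langle g,\bar u\rangle-\tfrac{\dot\chi}2\langle\bar u,K\bar u\rangle-\dot b\langle h,\bar e\rangle+\tfrac{\dot c}2|\bar e|^2,$$
$$v_m=\frac{\operatorname{Var}\mathcal L}m-(\dot ab+a\dot b)^2.\tag{8}$$

**Theorem 4.2.** *Assume A1–A4. Then $v_m$ is bounded, and for every real $\lambda$,*
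$$\mathbb E\exp\Big(i\lambda\,\frac{T(\hat\theta)-m\mathsf t_m}{\sqrt m}\Big)-e^{-\lambda^2v_m/2}\longrightarrow0.$$
*In particular, if $v_m\to v$, then $\sqrt m\,\big(T(\hat\theta)/m-\mathsf t_m\big)$ converges in law to $N(0,v)$. Moreover, for every $\delta>0$,*
$$\big|\mathbb ET(\hat\theta)/m-\mathsf t_m\big|\le C_\delta m^{-2/3+\delta}.$$

**Theorem 4.3 (Nonsmooth penalties).** *Assume A1–A3 and the following.*

- *The penalty $r:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, strongly convex, and finite at more than one point. The map $\eta=(\partial r)^{-1}$ is $C^1$ outside a finite set.*
- *$\nu_i$ and $\theta_j^*$ are Lipschitz functions of standard Gaussian variables.*
- *All partial derivatives of $f$ of orders 2 to 4 are bounded.*

*Then $\mathbb ET(\hat\theta)/m-\mathsf t_m\to0$. The limit law of Theorem 4.2 holds with the same $v_m$ and with $\mathbb ET(\hat\theta)$ in place of $m\mathsf t_m$.*

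**Remark 4.4.** The variance $v_m$ is a quadratic form in $(s_1,s_2,f)$. By the Cramér–Wold device, the two errors and any finite collection of empirical averages of the coefficients are jointly asymptotically normal.

**Remark 4.5.** The variable $\mathcal L$ is a quadratic form in $(\nu,g)$ plus an independent sum of i.i.d. terms. Evaluating (8) therefore requires only traces, diagonal entries and low-dimensional integrals.

#### 4.2.1 Proof sketch

The statistic $T(\hat\theta)$ is the derivative at $\tau=0$ of the optimal value after $\tau T$ is added to the objective. We approximate this derivative by a three-point difference with step $m^{-1/3}$ and apply Theorem 4.1. We then interpolate between the Gaussian problem and the decoupled one. The drift along the path is a sum of products of two deviations, each of order $m^{-1/2}$. The only surviving second-order term is $(\dot ab+a\dot b)^2$. Appendix A gives the proof. Theorem 4.3 follows by smoothing the penalty and is proved in Appendix C.

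## 5 Regularized Random Features Examples

Now let the $z_i$ be independent $N(0,I_d)$ vectors and let $\pi=N(0,I_d)$. Suppose that $\alpha=n/m$ and $n/d$ converge to positive limits and that $\sigma\not\equiv0$. For a standard normal $\gamma$, put
$$\rho_1=\mathbb E\gamma\sigma(\gamma),\qquad \rho_*^2=\mathbb E\sigma(\gamma)^2-\rho_1^2.$$
Let $k=\rho_1^2x+\rho_*^2$, where $x$ has the Marchenko–Pastur law with mean one and ratio $n/d$. Define
$$N(\chi)=\Big(\mathbb E\frac1{1+\chi k}\Big)^{-1},\qquad \Lambda=\alpha\,\mathbb E\frac k{1+\chi k},\qquad \Omega=\frac{\alpha\sigma_\nu^2}N.$$
The predicted errors are
$$\bar{\mathcal E}_{\rm gen}=\sigma_\nu^2(N-\chi N')+a^2N',\qquad \bar{\mathcal E}_{\rm train}=\bar{\mathcal E}_{\rm gen}/N^2,\tag{9}$$
and
$$\mathsf t=\tfrac{s_1\alpha}2\bar{\mathcal E}_{\rm train}+\tfrac{s_2}2(\bar{\mathcal E}_{\rm gen}-\sigma_\nu^2)+\mathbb Ef(\theta_1^*+\bar e_1,\theta_1^*).$$

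For the variance, put $\varpi=\rho_1^2m/d$ and $\varrho=\sqrt{\varpi(k-\rho_*^2)}$. Given $k$, let $(g_1,g_2)$ be centered Gaussian with variances $k,\varpi$ and covariance $\varrho$. Let $g_0\sim N(0,\sigma_\nu^2)$ be independent of them. Put
$$u=\frac{g_0-ag_1}{1+\chi k},\qquad R=\frac{s_1-\dot\chi k}2u^2+\frac{s_2}2(ag_2+\chi\varrho u)^2-\dot ag_1u,\qquad Q(k)=\frac{s_1+s_2\chi^2\varrho^2-\dot\chi k}{(1+\chi k)^2}.$$

**Corollary 5.1.** *In this setting, Theorem 4.3 and the limit law of Theorem 4.2 hold conditionally on the inputs, in probability, with these deterministic $\Lambda,\Omega,\mathsf t$ and with*
$$\begin{aligned}v_m={}&\operatorname{Var}\Big(f(\theta_1^*+\bar e_1,\theta_1^*)-\dot bh_1\bar e_1+\tfrac{\dot c}2\bar e_1^2\Big)+\alpha\,\mathbb E\operatorname{Var}(R\mid k)+\frac{d-n}{2m}s_2^2a^4\varpi^2\\&+\frac\alpha4\big(\mathbb E\nu_1^4-3\sigma_\nu^4\big)\big(\mathbb EQ(k)\big)^2-(\dot ab+a\dot b)^2.\end{aligned}\tag{10}$$
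*Under A4 the limit law therefore also holds unconditionally. If $\rho_1\rho_*\neq0$, the limiting variance of the generalization error is positive.*

The generalization error corresponds to $(s_1,s_2,f)=(0,2,0)$. The proof is in Appendix D.

### 5.1 $\ell_2^2$ regularization

For $r(\theta)=\lambda_1\theta^2$ we have
$$\chi=\frac1{c+2\lambda_1},\qquad \bar e_1=\chi(bh_1-2\lambda_1\theta_1^*).$$
The variances of the two errors depend on the law of $\theta^*$ only through its second and fourth moments.

### 5.2 Elastic net model

Let $r(\theta)=\lambda_1\theta^2+\lambda_2|\theta|$ with $\lambda_1>0$, and write $\mathcal T(s)=\operatorname{sign}(s)(|s|-\lambda_2)_+$. Then $\eta=\mathcal T/(2\lambda_1)$ has two kinks, and
$$\theta_1^*+\bar e_1=\frac{\mathcal T(c\theta_1^*+bh_1)}{c+2\lambda_1},\qquad \chi=\frac{\mathbb P(|c\theta_1^*+bh_1|>\lambda_2)}{c+2\lambda_1}.$$
Theorem 4.3 applies, for example, with Gaussian noise and sparse Bernoulli–Gaussian coefficients.

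## 6 Conclusions

The scalar problem that gives the learning curve of convex RF regression also gives the Gaussian fluctuations around it. For smooth penalties, the curve itself is accurate beyond the fluctuation scale. We leave open the corresponding bias estimate for nonsmooth penalties, the pure LASSO, and activations that are not odd.

## A Proof of Theorem 4.2

We use Theorem 4.1 and Lemma B.1, which are proved independently in Appendix B.

Replacing $T$ by $-T$ if necessary, assume $s_2\ge0$. For $0\le\tau\le\tau_0$, with $\tau_0$ small, adding $\tau T$ to (1) gives the admissible problem
$$S=P+\tau B,\qquad \varphi=r+\tau f.$$

### A.1 The scalar problem

Put $S_\chi=S(I+\chi KS)^{-1}$. Define $\psi_\tau$ by (6), with $\varphi$ in place of $r$ and with
$$\Lambda=\operatorname{tr}(KS_\chi)/m,\qquad \Omega=\sigma_\nu^2\operatorname{tr}(PS_\chi)/m.$$
At $\tau=0$ we have $S_\chi=G$ and $\partial_\tau S_\chi=(I-\chi KG)^*B(I-\chi KG)$. Hence $\psi_0=\psi$ and $\partial_\tau\psi_\tau|_{\tau=0}=\mathsf t$.

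Diagonalizing $S^{1/2}KS^{1/2}$ gives positive measures $\mu_1,\mu_2$ on $[0,C]$ with
$$\Lambda=\int\frac k{1+k\chi}\,d\mu_1,\qquad \Omega=\int\frac{d\mu_2}{1+k\chi}.$$
By A2, for $\tau_0$ small and $\chi$ bounded, $\Lambda$ and $-\Omega'$ lie between positive constants. By Cauchy–Schwarz, so does $\Omega''$.

In this subsection we also allow $r$ as in Theorem 4.3, together with its smoothings $r_\varepsilon$, $0<\varepsilon\le1$. These are defined by
$$(r_\varepsilon')^{-1}=\eta_\varepsilon:=\eta*\omega_\varepsilon+\varepsilon\,\mathrm{id},$$
where $\omega_\varepsilon$ is a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Each $r_\varepsilon$ satisfies A4, and we set $r_0=r$. We decrease $\kappa$ so that all the functions $\varphi$ are $\kappa$-strongly convex.

**Lemma A.1.** *The function $\psi_\tau$ has exactly one critical point $p(\tau)$ in $(0,\infty)^4$. Uniformly in $m,\tau,\varepsilon$, this point stays in a compact set and the Hessian there has a bounded inverse. The quantities $p,\dot p,\mathsf t_m,v_m$ are continuous in $\varepsilon$, uniformly in $m$.*

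*Proof.* We drop the index 1. Let $\bar D\in[0,1/(\kappa+c)]$ be the derivative of $\bar e$ with respect to $bh$. For smooth $\varphi$,
$$\partial_b\bar e=h\bar D,\qquad \partial_c\bar e=-\bar e\bar D,\qquad \partial_\tau\bar e=-f'\bar D.$$
So each second derivative of the last term of (6) is the expectation of $\bar D$ times a function of quadratic growth that is continuous in $(h,\bar e)$.

The map $h\mapsto\bar e$ is uniformly Lipschitz and depends continuously on $(\varepsilon,\tau,b,c)$. Its derivative is therefore weak-$*$ continuous in these parameters, and the second derivatives extend continuously to $\varepsilon=0$. The map is also monotone and nonconstant. By compactness,
$$\mathbb E\bar D\ge1/C,\qquad \mathbb E\bar D\bar e^2\ge1/C\tag{11}$$
for $b$ in a compact subset of $(0,\infty)$ and bounded $c\ge0$.

*Bounds.* The last equation of (7) reads $\chi=\mathbb E\bar D\le1/\kappa$. Thus $c$ lies between positive constants and $b\ge b_0>0$.

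Let $e_0$ be the value of $\bar e$ at $h=0$. Strong convexity gives
$$(\kappa+c)\,\mathbb E(\bar e-e_0)^2\le b\,\mathbb Eh\bar e=b^2\chi,$$
so $a\le C+b\sqrt{\chi/(\kappa+c)}$. Since $-\Lambda'\le\min(C,c/\chi)$, we obtain
$$b\le C+b\sqrt{c/(\kappa+c)}.$$
Hence $a$ and $b$ are bounded. Then (11) bounds $\chi$ from below, and $a\ge b\chi$.

*Existence.* Given $(b,\chi)\in[b_0,b_1]\times[0,1/\kappa]$, put $c=\Lambda(\chi)$ and $a^2=\mathbb E\bar e^2$. Map $(b,\chi)$ to
$$\Big(\min\big\{b_1,\sqrt{-\Omega'-a^2\Lambda'}\big\},\ \mathbb E\bar D\Big).$$
Brouwer's theorem gives a fixed point. The preceding upper bound applies to it, so the truncation is inactive when $b_1$ is large.

*Uniqueness and stability.* Substitute $\chi=x/b$ and $c=y/a$. The terms $-ca^2+\chi b^2$ become $-ya+xb$.

- The function $\Omega+a^2\Lambda$ has a positive definite Hessian in $(a,x)$. Indeed, $a^2/(1+k\chi)$ is jointly convex in $(a,\chi)$, and $\Lambda,\Omega''>0$. Its second derivative in $b$ is negative, as is that of $b/(b+kx)$.
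- The last term of (6) is convex in $a$, because $e^2/a$ is jointly convex. It is concave in $(b,y)$, with second derivative $-\mathbb E\bar D\bar e^2/a^2<0$ in $y$.

Thus the field $(\partial_a,\partial_x,-\partial_b,-\partial_y)\psi_\tau$ is strictly monotone, and uniformly strongly monotone on compact sets. This gives uniqueness and the bound on the inverse Hessian. It also shows that a small perturbation of the gradient moves the critical point by at most a constant times its size. Continuity in $\varepsilon$ follows. ∎

From now on assume A4. Then $\psi_\tau(p)$ has bounded third derivatives in $(p,\tau)$ on compact sets. By the implicit function theorem, $p(\tau)=p+\tau\dot p+O(\tau^2)$. The value $V(\tau)=\psi_\tau(p(\tau))$ satisfies $V'(0)=\mathsf t_m$ and $|V'''|\le C$.

### A.2 Interpolation

In this subsection $A=A^G$. Let $\mathbb E'$ denote expectation given $(\nu,\theta^*)$. We work on the event $|\nu|^2+|\theta^*|^2\le C_0m$. For large $C_0$, its complement has probability $O(m^{-k})$ for every $k$. The notation $O_*$ now refers to $\mathbb E'$.

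For $t\in[0,1]$ put
$$S^t=S_{(1-t)\chi},\qquad \xi=\nu-\sqrt t\,Ae-\sqrt{1-t}\,ag,$$
$$F^t=\min_e\Big\{\tfrac12\langle\xi,S^t\xi\rangle+\sum_j\varphi_j(e_j)+\tfrac{(1-t)c}2|e|^2-\sqrt{1-t}\,b\langle h,e\rangle\Big\}-\tfrac{(1-t)m}2(ca^2-\chi b^2).$$
Then $F^1=F(A^G)$ and $\mathbb EF^0=m\psi_\tau(p)$. At the minimizer define
$$u=S^t\xi,\qquad H=\operatorname{diag}(\varphi_j'')+(1-t)cI+tA^*S^tA,\qquad J=S^t-tS^tAH^{-1}A^*S^t,$$
$$\hat a^2=\frac{|e|^2}m,\qquad \hat b^2=\frac{\langle u,Ku\rangle}m,\qquad \hat c=\frac{\operatorname{tr}KJ}m,\qquad \hat\chi=\frac{\operatorname{tr}H^{-1}}m.$$

The envelope theorem gives
$$\partial_tF^t=-\frac{\langle u,Ae\rangle}{2\sqrt t}+\frac{a\langle u,g\rangle+b\langle h,e\rangle}{2\sqrt{1-t}}+\frac m2\big(\chi\hat b^2-c\hat a^2+ca^2-\chi b^2\big).\tag{12}$$
Differentiating the optimality condition gives $\partial_he=\sqrt{1-t}\,bH^{-1}$ and $\partial_gu=-\sqrt{1-t}\,aJ$. For a variation of $A$, it gives
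$$H\,de=\sqrt t\,dA^*u-tA^*S^t\,dA\,e,\qquad du=-\sqrt t\,J\,dA\,e-tS^tAH^{-1}dA^*u.$$
Integrating (12) by parts in $A$, $g$ and $h$ yields
$$\partial_t\mathbb E'F^t=\frac m2\,\mathbb E'\big[(\hat a^2-a^2)(\hat c-c)-(\hat b^2-b^2)(\hat\chi-\chi)\big]+\sqrt t\,\mathbb E'\rho,\tag{13}$$
where $\rho=\langle Ku,S^tAH^{-1}e\rangle/m=O_*(1)$. In the same way,
$$\nabla_p\mathbb E'F^t=(1-t)\,m\,\mathbb E'\Big(a(\hat c-c),\ -b(\hat\chi-\chi),\ \tfrac12(\hat a^2-a^2),\ -\tfrac12(\hat b^2-b^2)\Big).\tag{14}$$

Let
$$\Delta(t)=(\hat a^2-a^2,\ \hat b^2-b^2,\ \hat c-c,\ \hat\chi-\chi),\qquad \bar\Delta(t)=\mathbb E'\Delta(t).$$

**Lemma A.2.** *At $p=p(\tau)$, for all $t$,*
$$\mathbb E'|\Delta(t)|^2\le C\big(|\bar\Delta(0)|^2+1/m\big).$$
*Moreover, $\mathbb E|\bar\Delta(0)|^2\le C/m$.*

*Proof.* The Jacobian of $(e,u)$ with respect to the underlying standard Gaussians has operator norm $O_*(1)$. Since $\varphi'''$ is bounded, a unit variation of these Gaussians changes $H$ and $J$ by $O_*(1)$ in Hilbert–Schmidt norm. Also $\|K\|_{\rm HS}\le C\sqrt m$. Hence $\Delta$ has gradient $O_*(m^{-1/2})$, and (4) gives
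$$\Delta-\bar\Delta=O_*(m^{-1/2}).$$

Identities (13) and (14) hold for every $p$. Differentiate (13) in $p$ and (14) in $t$, and equate the results. The terms from the explicit occurrences of $p$ in (13) cancel those from the factor $1-t$ in (14). What remains is
$$(1-t)\,|\partial_t\bar\Delta|\le C\,\mathbb E'\big[\,|\Delta|\,|\nabla_p(\hat a^2,\hat b^2,\hat c,\hat\chi)|\,\big]+C\,\mathbb E'|\nabla_p\rho|/m.$$

Each coordinate of $p$ enters the minimization with a factor $\sqrt{1-t}$ or $1-t$. So the $p$-derivatives of $e$ and $u$, and those of $H$ and $J$ in Hilbert–Schmidt norm, are $O_*(\sqrt{(1-t)m})$. It follows that
$$\nabla_p(\hat a^2,\hat b^2,\hat c,\hat\chi)=O_*(\sqrt{1-t}),\qquad \nabla_p\rho=O_*(\sqrt{(1-t)m}).$$
Therefore
$$|\partial_t\bar\Delta|\le C(1-t)^{-1/2}\big(|\bar\Delta|+m^{-1/2}\big).$$
Gronwall's inequality proves the first claim.

By (7), $\bar\Delta(0)$ has mean zero. Its nonzero coordinates are averages of i.i.d. functions of the $\theta_j^*$, or a quadratic form in $\nu$ with operator norm $O(1/m)$. This proves the second claim. ∎

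### A.3 The limit law

Take $\tau=m^{-1/3}$. For quantities $Y_l$ attached to the parameters $l\tau$, $l=0,1,2$, write
$$\mathcal DY=\sum_l\beta_lY_l,\qquad (\beta_0,\beta_1,\beta_2)=\frac{(-3,4,-1)}{2\tau}.$$

*Step 1: reduction to the Gaussian model.* Let $F(\tau)$ be the perturbed optimal value of the RF problem, and let $\dot e=-H^{-1}\nabla T$, where $H$ is its Hessian. Then
$$F'(0)=T(\hat\theta),\qquad F'''=3\nabla^2T[\dot e,\dot e]+\sum_j\varphi_j'''\dot e_j^3.$$
By Lemma B.1(ii), $F'''\prec m$. Thus
$$T(\hat\theta)-\mathcal DF(A)\prec m\tau^2=m^{1/3}.\tag{15}$$
Apply Theorem 4.1 with $L=C/(\tau\sqrt m)$. The characteristic functions of $\mathcal DF(A)/\sqrt m$ and $\mathcal DF(A^G)/\sqrt m$ differ by $O(m^{-1/6+\delta})$.

*Step 2: the variance correction.* Run the three interpolations with the same $A,g,h$ and with parameters $p_l=p(l\tau)$. Put
$$\mathsf a_{ll'}=\langle e_l,e_{l'}\rangle/m,\qquad \mathsf b_{ll'}=\langle u_l,Ku_{l'}\rangle/m,\qquad Y_t=\exp(i\lambda\,\mathcal DF^t/\sqrt m).$$
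Also put $\epsilon_m=1/m+\sum_l|\bar\Delta_l(0)|^2$, so that $\mathbb E\epsilon_m\le C/m$.

Compute $\partial_t\mathbb E'Y_t$ from (12) by integration by parts. The terms in which no derivative falls on $Y_t$ are those of (13), multiplied by $i\lambda\beta_lY_t/\sqrt m$. By Lemma A.2 they contribute $O(\sqrt m\,\epsilon_m/\tau)$.

For the other terms, use
$$\partial_{A_j}F^t=-\sqrt t\,e_ju,\qquad \partial_gF^t=-\sqrt{1-t}\,au,\qquad \partial_hF^t=-\sqrt{1-t}\,be.$$
These terms sum to
$$-\frac{\lambda^2}2\,\mathbb E'\,Y_t\sum_{l,l'}\beta_l\beta_{l'}\Big[(\mathsf a_{ll'}-a_la_{l'})(\mathsf b_{ll'}-b_lb_{l'})-a_lb_l\,a_{l'}b_{l'}\Big].$$
Strong convexity gives $|e_l-e_{l'}|+|u_l-u_{l'}|=O_*(\tau\sqrt m)$. By polarization,
$$|\mathsf a_{ll'}-a_la_{l'}|+|\mathsf b_{ll'}-b_lb_{l'}|\le C\big(|\Delta_l|+|\Delta_{l'}|\big)+O_*(\tau^2).$$
Let $\gamma_m=\dot ab+a\dot b$, so that $\mathcal D(ab)=\gamma_m+O(\tau)$. We obtain
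$$\partial_t\mathbb E'Y_t=\frac{\lambda^2\gamma_m^2}2\,\mathbb E'Y_t+O\Big(\frac{\sqrt m\,\epsilon_m}\tau+\frac{\epsilon_m}{\tau^2}+\tau\Big).$$
The error has mean $O(m^{-1/6})$. Hence
$$\mathbb E'Y_1-e^{\lambda^2\gamma_m^2/2}\,\mathbb E'Y_0\to0\quad\text{in }L^1.\tag{16}$$

*Step 3: the decoupled model.* We have $\mathbb E\,\mathcal DF^0=m\,\mathcal DV=m\mathsf t_m+O(m\tau^2)$.

The variable $F^0$ is a quadratic form in $(\nu,g)$ plus a sum of i.i.d. terms. Its derivative at $\tau=0$ along $p(\tau)$ equals $\mathcal L$ plus a constant. Expanding the coefficients of the form and each summand gives $\operatorname{Var}(\mathcal DF^0-\mathcal L)=O(m\tau^2)$.

It remains to see that $(\mathcal L-\mathbb E\mathcal L)/\sqrt m$ is asymptotically normal. Condition on $(\nu,\theta^*)$.

- The part depending on $g$ is a linear plus a quadratic form in standard Gaussians. Its linear coefficient has norm $O(\sqrt m)$. Its quadratic coefficient has bounded operator norm and Hilbert–Schmidt norm $O(\sqrt m)$. So all its cumulants are $O(m)$.
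- The part depending on $h$ is a sum of independent terms and satisfies Lyapunov's condition.

Thus $(\mathcal L-\mathbb E'\mathcal L)/\sqrt m$ is conditionally asymptotically normal. Its conditional variance concentrates, by Chebyshev's inequality.

Finally, $\mathbb E'\mathcal L$ is a sum of i.i.d. terms plus an independent quadratic form in $\nu$ with bounded operator norm. Such a form, in centered i.i.d. variables with finite fourth moment, is asymptotically normal when its variance is of order $m$ (Bhansali et al., 2007). It is negligible when its variance is $o(m)$.

So $\operatorname{Var}\mathcal L=O(m)$ and $\mathcal L$ is asymptotically normal. Together with (15) and (16), this proves the limit law. Since $|\mathbb E'Y_1|\le1$, the conditional statement and (16) also give
$$v_m\ge\operatorname{Var}(\mathbb E'\mathcal L)/m-o(1).\tag{17}$$

*Step 4: the bias.* By (13) and Lemma A.2, $\mathbb EF(A^G)=mV+O(1)$. Theorem 4.1 with a linear $\Phi$ then gives $\mathbb EF(A)=mV+O(m^\delta)$. Apply $\mathcal D$ and use (15) to obtain
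$$\mathbb ET(\hat\theta)=m\mathsf t_m+O(m^{1/3+\delta}).\qquad∎$$

## B Proof of Theorem 4.1

Throughout, the problem is admissible, and each column of $A$ is either an RF column or a Gaussian column. Put $u=S\xi$ and $H=\operatorname{diag}(\varphi_j'')+A^*SA$. Then
$$de=H^{-1}\big(dA^*u+A^*S(d\nu-dA\,e)\big).\tag{18}$$

### B.1 Delocalization

Call a random function $v$ *flat* if $v(z)\prec1$ when $z$ is drawn independently from the normalized measure $\mu$. Products of flat functions are flat, and $|z|/\sqrt d$ is flat. For flat $v$,
$$\|\operatorname{diag}(v)Z\|\prec1.\tag{19}$$
Indeed, for any $k$ and $\delta$, the square of this norm is at most
$$m^{2\delta}\|Z\|^2+m^{-k\delta}\int|v|^{k+2}\,\frac{|z|^2}d\,d\mu.$$

**Lemma B.1.** *For deterministic $v\in\mathcal H$:*

*(i) $\|H^{-1}A^*v\|_\infty\prec|v|/\sqrt m$.*

*(ii) $\|H^{-1}\nabla T\|_\infty\prec1$.*

*(iii) $\langle v,\xi\rangle\prec|v|$, and $\xi$ is flat.*

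*Proof.* Fix $j$. A subscript $-$ deletes index $j$. A superscript $\circ$ refers to the problem without unit $j$, which is independent of $A_j$ and $\theta_j^*$.

The coordinate $e_j$ minimizes $\varphi_j$ plus a convex function whose derivative at zero is $-\langle u^\circ,A_j\rangle$. By (5), $e_j\prec1$. Strong convexity then gives $|e_--e^\circ|+|\xi-\xi^\circ|\prec1$.

Put
$$\zeta=H_{--}^{-1}A_-^*SA_j,\qquad \zeta^\circ=(H^\circ)^{-1}A_-^*SA_j.$$
By (5), $\|\zeta^\circ\|_\infty\prec m^{-1/2}$. The resolvent identity gives
$$|\zeta-\zeta^\circ|\le C\,|e_--e^\circ|\,\|\zeta^\circ\|_\infty\prec m^{-1/2}.$$
For any vector $y\in\mathbb R^m$, block inversion gives
$$|(H^{-1}y)_j|\le C\big(|y_j|+|\langle\zeta^\circ,y_-\rangle|+|\zeta-\zeta^\circ|\,|y|\big).$$

For $y=A^*v$, the first two terms are linear forms in $A_j$ with independent coefficients. So (5) proves (i).

For $y=\nabla T=f'-A^*B\xi$, we have $|y|\prec\sqrt m$ and $y_j\prec1$. The vector $y_-$ is within distance $\prec1$ of its counterpart $y^\circ$, and $\langle\zeta^\circ,y^\circ\rangle\prec1$ by (5). This proves (ii).

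For (iii), note that $\nu$ is flat and $\langle v,\nu\rangle\prec|v|$. It remains to bound $U=\langle v,Ae\rangle$ and $U=(Ae)(z)$. Let $\omega=|v|$ in the first case and $\omega=|z|/\sqrt d$ in the second. In both cases $U=\langle\ell,e\rangle$, where $\ell$ does not depend on $\nu$ and $|\ell|\prec\omega$. The Jacobian of $\ell$ in the Gaussian variables has norm at most $C\omega/\sqrt m$.

By (18), the gradients of $U$ in the Gaussians and in $\nu$ are $\prec\omega$. By (4), $U-\bar U\prec\omega$, where $\bar U=\mathbb E[U\mid\nu,\theta^*]$.

Let $\partial_i=\partial/\partial\nu_i$. By (i), $\|\partial_ie\|_\infty\prec m^{-1/2}$. With entrywise products,
$$\partial_i^2e=-H^{-1}\big(\varphi'''(\partial_ie)^2\big),\qquad \partial_i^3e=-H^{-1}\big(\varphi''''(\partial_ie)^3+3\varphi'''\,\partial_ie\,\partial_i^2e\big).$$
Hence $\partial_i^2U\prec\omega m^{-1/2}$ and $\partial_i^3U\prec\omega/m$. These bounds use only that $\nu$ is independent of $A$ and $|\nu|\prec\sqrt m$. They therefore hold along the segments in the Taylor expansions below.

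If $\nu_i$ is replaced by an independent copy $\nu_i'$, then $\bar U$ changes by $(\nu_i'-\nu_i)\partial_i\bar U$ plus a term $\prec\omega m^{-1/2}$. The sum $\Sigma$ of the squared changes is thus $\prec\omega^2$. The moment inequality
$$\|\bar U-\mathbb E_\nu\bar U\|_{L^k}\le C_k\|\Sigma^{1/2}\|_{L^k}$$
of Boucheron et al. (2005) gives $\bar U-\mathbb E_\nu\bar U\prec\omega$.

Finally, $(A,\nu)\mapsto(-A,-\nu)$ leaves $e$ unchanged, and $-A$ has the law of $A$. So $\bar U$ is odd in $\nu$. Change the signs of the $\nu_i$ one at a time, expanding around $\nu_i=0$. The first two moments of $\nu_i$ and $-\nu_i$ agree, so each step changes $\mathbb E_\nu\bar U$ by $\prec\omega/m$. Hence $2\,\mathbb E_\nu\bar U\prec\omega$. ∎

### B.2 A gain from parity

**Lemma B.2.** *Let $Y$ be an even function and $h_1,\dots,h_k$ odd functions of a standard Gaussian vector $w$. They may depend on further independent randomness. Suppose that*
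$$|\nabla h_l|\prec1,\qquad \|\nabla^2h_l\|\prec m^{-1/2},\qquad |\nabla Y|\prec m^{-1/2},\qquad \|\nabla^2Y\|\prec m^{-1}.$$
*If $|(\nabla\vartheta)(h)|\prec L$, then $\operatorname{Cov}_w(Y,\vartheta(h))\prec L/m$.*

*Proof.* By (4), the covariance equals
$$\sum_l\int_0^1\mathbb E_{w,w'}\big[\partial_l\vartheta(h)\,\Theta_{l,s}\big]\,ds,\qquad \Theta_{l,s}=\langle\nabla h_l(w),\nabla Y(w_s)\rangle.$$
The function $\Theta_{l,s}$ is odd in $(w,w')$, so it has mean zero. Its gradient is $\prec1/m$. By (4), $\Theta_{l,s}\prec1/m$. ∎

### B.3 Replacing one column

It suffices to show that replacing column $j$ changes $\mathbb E\Phi(F)$ by $O(Lm^{\delta-1})$. We condition on everything except this column. For each of the $k$ problems, put
$$J^\circ=S-SA_-(H^\circ)^{-1}A_-^*S,\qquad h^\circ=\langle u^\circ,A_j\rangle,\qquad q=\langle A_j,J^\circ A_j\rangle,\qquad \bar q=\frac{\operatorname{tr}KJ^\circ}m.$$
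Here $0\le J^\circ\le2I$. The means $\bar q$ of the variables $q$, and the covariance matrix of the centered variables $h^\circ$, are the same for both column laws.

*Step 1: expansion.* Write $F^\circ(\nu)$ for the value without unit $j$. Then
$$F=\min_{\epsilon\in\mathbb R}\big\{\varphi_j(\epsilon)+F^\circ(\nu-\epsilon A_j)\big\}.$$
Evaluate the objective of $F^\circ(\nu-\epsilon A_j)$ at $e^\circ-\epsilon\zeta^\circ$. Its gradient there has entries $O((\epsilon\zeta_i^\circ)^2)$. By strong convexity, this point is optimal up to $O(\epsilon^4\sum_i(\zeta_i^\circ)^4)$. Taylor's formula gives
$$F^\circ(\nu-\epsilon A_j)=F^\circ(\nu)-\epsilon h^\circ+\frac{\epsilon^2q}2-\frac{\epsilon^3}6\sum_i\varphi_i'''(e_i^\circ)(\zeta_i^\circ)^3+O\Big(\epsilon^4\sum_i(\zeta_i^\circ)^4\Big).\tag{20}$$

The quartic sum is $\prec1/m$. The cubic sum is odd in the Gaussian vector that generates the column. Its gradient is $\prec1/m$, because $\zeta^\circ$ has Jacobian $\prec m^{-1/2}$ and $|(\zeta^\circ)^2|\prec m^{-1/2}$. By (4), the cubic sum is also $\prec1/m$.

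Let
$$M(h,q)=\min_\epsilon\big\{\varphi_j(\epsilon)-\epsilon h+q\epsilon^2/2\big\}.$$
The minimizers in $F$ and in $M(h^\circ,q)$ are both $\prec1$, so
$$F-F^\circ-M(h^\circ,q)\prec1/m.$$
For $q\ge0$, the derivatives of $M$ up to order three are polynomially bounded in $(h,\theta_j^*)$. Also $|\nabla q|\prec m^{-1/2}$, so $q-\bar q\prec m^{-1/2}$. Expanding in $q$ gives
$$\Phi(F)-\vartheta_0(h^\circ)-\sum_l(q_l-\bar q_l)\,\vartheta_l(h^\circ)\prec L/m.\tag{21}$$
Here $\vartheta_0(h)=\Phi(F^\circ+M(h,\bar q))$, and $\vartheta_l$ is its derivative in $\bar q_l$. The derivatives of $\vartheta_0$ of orders 1 to 3, and the first derivatives of $\vartheta_l$, are bounded by $L$ times a polynomial in $(h,\theta_j^*)$.

*Step 2: the quadratic form.* For an RF column $x=\sigma(Zw)$,
$$\nabla h^\circ=\frac{Z^*(u^\circ\sigma')}{\sqrt m},\qquad \nabla^2h^\circ=\frac{Z^*\operatorname{diag}(u^\circ\sigma'')Z}{\sqrt m},$$
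$$\nabla^2q=\frac2m\,Z^*\Big[\operatorname{diag}(\sigma')J^\circ\operatorname{diag}(\sigma')+\operatorname{diag}(\sigma''\,J^\circ x)\Big]Z.$$
The function $u^\circ$ is flat by Lemma B.1(iii). The function $J^\circ x$ is also flat. Indeed, $(J^\circ x-Sx)(z)$ is a linear form in $x$ whose coefficient vector is independent of $x$ and has norm $\prec|z|/\sqrt d$.

By (19), Lemma B.2 applies with $Y=q_l$. It also applies to a Gaussian column, for which $h^\circ$ is linear and $\|\nabla^2q\|\le C/m$. So the sum in (21) has conditional mean $\prec L/m$ under both laws.

*Step 3: the linear form.* Let $h^G$ be an independent Gaussian vector with the covariance of $h^\circ$. Put
$$\Gamma_{ll',s}=\langle\nabla h_l^\circ(w),\nabla h_{l'}^\circ(w_s)\rangle.$$
Interpolation and (4) give
$$\mathbb E\vartheta_0(h^\circ)-\mathbb E\vartheta_0(h^G)=\frac12\sum_{l,l'}\int_0^1\!\!\int_0^1\operatorname{Cov}\Big(\Gamma_{ll',s},\ \partial_{ll'}\vartheta_0\big(\sqrt t\,h^\circ+\sqrt{1-t}\,h^G\big)\Big)\,ds\,dt.\tag{22}$$

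The function $\Gamma_{ll',s}$ is even in $(w,w')$ and has gradient $\prec m^{-1/2}$. Its Hessian has two kinds of terms. The first are products of two Hessians of the $h^\circ$, which are $\prec1/m$. The second have the form
$$\frac1m\,Z^*\operatorname{diag}\Big(u_l^\circ\,\sigma'''(Zw)\cdot ZZ^*\big(u_{l'}^\circ\sigma'(Zw_s)\big)\Big)Z,$$
possibly with $(l,w)$ and $(l',w_s)$ exchanged.

The last factor inside the diagonal, evaluated at $z$, equals
$$\big\langle u_{l'}^\circ,\ \sigma'(Zw_s)\,Zz/\sqrt d\big\rangle.$$
Since $w_s$ is independent of $u^\circ$, Lemma B.1(iii) shows that this factor is flat. By (19), the Hessian of $\Gamma_{ll',s}$ is $\prec1/m$. Lemma B.2 shows that (22) is $\prec L/m$.

Summing over the $m$ columns proves the theorem. ∎

## C Proof of Theorem 4.3

Let $T$ and $T_\varepsilon$ denote the statistic at the solutions for $r$ and $r_\varepsilon$. We will show that $T-T_\varepsilon=O_*(\varepsilon m)$ and
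$$\lim_{\varepsilon\to0}\limsup_{m\to\infty}\frac{\operatorname{Var}(T-T_\varepsilon)}m=0.\tag{23}$$
The theorem then follows from Theorem 4.2 for $r_\varepsilon$ and from Lemma A.1. In this appendix, $O_*$ is uniform in $\varepsilon$, and $o(1)$ refers to $m\to\infty$ with $\varepsilon$ fixed.

*Step 1: stability.* The solution for $r$ satisfies $\theta=\eta(s)$ with $s=A^*P\xi$. For $\tau\in\{0,\varepsilon\}$, let a superscript $\tau$ denote the solution for $r_\varepsilon$ with $\tau T$ added to the objective. Then
$$\theta^\tau=\eta_\varepsilon(s^\tau),\qquad s^\tau=A^*P\xi^\tau-\tau\nabla T(\theta^\tau).$$

For a diagonal matrix $0\le D\le CI$, put
$$R_D=D^{1/2}\big(I+D^{1/2}A^*PAD^{1/2}\big)^{-1}D^{1/2}.$$
Then
$$(I+DA^*PA)^{-1}=I-R_DA^*PA=O_*(1).\tag{24}$$
Apply (24) with difference quotients of $\eta_\varepsilon$ or $\eta$ in $D$. Comparing $\theta^0$ with the constant vector $\eta_\varepsilon(0)$ gives $|e^0|+|s^0|=O_*(\sqrt m)$. Comparing $\theta$ with $\theta^0$, and using $|\eta-\eta_\varepsilon|\le C\varepsilon(1+|s|)$, gives $|e-e^0|=O_*(\varepsilon\sqrt m)$. Strong convexity gives the same bound for $e^\varepsilon-e^0$. Hence
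$$|e-e^\tau|+|s-s^\tau|=O_*(\varepsilon\sqrt m),\qquad \tau\in\{0,\varepsilon\}.\tag{25}$$
In particular, $T-T_\varepsilon=O_*(\varepsilon m)$.

*Step 2: gradients.* The statistic $T$ is a locally Lipschitz function of the underlying Gaussians. Let $D=\operatorname{diag}\eta'(s_j)$, with value zero at the exceptional points. This convention does not matter, since $\nabla s_j=0$ almost everywhere on a level set of $s_j$.

Put $\dot e=-R_D\nabla T$. Differentiating the optimality condition gives, almost everywhere,
$$dT=\big\langle B\xi-PA\dot e,\ d\nu-dA\,e+A\,d\theta^*\big\rangle-\langle dA\,\dot e,P\xi\rangle+\sum_j\partial_{\theta^*}f\,d\theta_j^*.$$
The same formula holds for $T_\varepsilon$, with $D^0=\operatorname{diag}\eta_\varepsilon'(s_j^0)$ and the corresponding $\dot e^0$. So the gradient of $T-T_\varepsilon$ is bounded by
$$O_*(1)\big(|e-e^0|+|\dot e-\dot e^0|\big).$$
All these vectors have norm $O_*(\sqrt m)$. By (4) and (25), it suffices to show that $|\dot e-\dot e^0|/\sqrt m\to0$ in probability, as $m\to\infty$ and then $\varepsilon\to0$.

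We compare both vectors with a finite difference. Put
$$\tilde e=\frac{e^\varepsilon-e^0}\varepsilon,\qquad \tilde s=\frac{s^\varepsilon-s^0}\varepsilon.$$
Then $\tilde s=-\nabla T(\theta^\varepsilon)-A^*PA\tilde e$. Also $\tilde e=\tilde D\tilde s$, where $\tilde D_j$ is the average of $\eta_\varepsilon'$ between $s_j^0$ and $s_j^\varepsilon$. Hence
$$(I+DA^*PA)(\dot e-\tilde e)=D\big(\nabla T(\theta^\varepsilon)-\nabla T(\theta)\big)+(D-\tilde D)\tilde s.$$
The same identity holds with $(D^0,\dot e^0,\theta^0)$. By (24), (25), exchangeability and Cauchy–Schwarz, two facts remain to be proved:

(a) $D_1-\tilde D_1$ and $D_1^0-\tilde D_1$ tend to zero in probability in the iterated limit.

(b) $\limsup_m\mathbb E\tilde s_1^4\le C$, uniformly in small $\varepsilon$.

*Step 3: proof of (a).* By Theorem 4.2, the law of $(e_1^0,\theta_1^*)$ is asymptotically that of $(\bar e_1,\theta_1^*)$ for $r_\varepsilon$. So $s_1^0=r_\varepsilon'(\theta_1^0)$ is asymptotically distributed as $bh_1-c\bar e_1$.

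This is a function of $bh_1$ with slope at least $\kappa/(\kappa+c)$. Its laws are therefore tight and have densities bounded uniformly in $\varepsilon$. By (25), $s_1$, $s_1^0$ and $s_1^\varepsilon$ differ by $O(\varepsilon)$ in $L^2$. On compact sets that avoid the exceptional points, $\eta'$ is uniformly continuous and $\eta_\varepsilon'\to\eta'$ uniformly. This proves (a).

*Step 4: proof of (b).* Delete unit 1, and use the notation of Appendix B.3 for $\tau\in\{0,\varepsilon\}$. For fixed $\varepsilon$, the gradient bounds in the proof of Lemma A.2 also apply to RF columns and to the Gaussians behind $(\nu,\theta^*)$. So $\langle u^\circ,Ku^\circ\rangle/m$ and $\bar q$ concentrate around their means. Call these means $b_\tau^2$ and $q_\tau$. They are bounded uniformly in $\varepsilon$.

Let $E_\tau(h,q)$ be the minimizer in $M(h,q)$. By (20) and strong convexity,
$$e_1^\tau=E_\tau(h^\circ_\tau,q_\tau)+o(1),\qquad s_1^\tau=h^\circ_\tau-q_\tau e_1^\tau-\tau f'(\theta_1^\tau,\theta_1^*)+o(1)\tag{26}$$
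in $L^4$. By (22), $h^\circ_\tau$ is asymptotically $N(0,b_\tau^2)$, and it is independent of $\theta_1^*$. Therefore
$$\mathbb E(e_1^\tau)^2=\mathcal A_\tau(b_\tau,q_\tau)+o(1),\qquad \mathcal A_\tau(b,q)=\mathbb E\,E_\tau(bh_1,q)^2.\tag{27}$$

We now have two descriptions of each subsequential limit law of $(e_1^0,\theta_1^*)$. In the description from Step 3, the mean conditional variance given $\theta_1^*$ is at least $(b\chi)^2$. In the description (26), it is at most $b_0^2/\kappa^2$. Hence $b_0\ge\kappa b\chi-o(1)$, which is bounded below uniformly in $\varepsilon$.

By (25), applied with and without unit 1, both $\mathbb E(e_1^\tau)^2$ and $b_\tau^2$ change by $O(\varepsilon)$ between $\tau=0$ and $\tau=\varepsilon$. The function $\mathcal A$ is uniformly Lipschitz in $(\tau,b)$. By (11), $\partial_q\mathcal A=-2\,\mathbb E\bar D\bar e^2\le-1/C$. So (27) gives
$$|q_\varepsilon-q_0|\le C\varepsilon+o(1).$$

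Finally, (5) and (25) give $h^\circ_\varepsilon-h^\circ_0=O_*(\varepsilon)$. The derivatives of $E_\tau(h,q)$ in $(h,q,\tau)$ are bounded by $C(1+|h|+|\theta_1^*|)$, uniformly in $\varepsilon$. Substituting in (26) gives $\|s_1^\varepsilon-s_1^0\|_{L^4}\le C\varepsilon+o(1)$. This is (b), and (23) follows. ∎

## D Example cases

*Proof of Corollary 5.1.* Assumption A2 holds with probability tending to one. We first show that, at a fixed $p$, the functions $\psi$ and $\mathsf t$ and their derivatives are within $O_{\mathbb P}(1/m)$ of their versions in Section 5. By the stability in Lemma A.1, the same then holds for $p$, $\dot p$ and $\mathsf t_m$.

*Reduction to a Wishart matrix.* Write $\ell=|z|/\sqrt d$ and $\hat z=z/|z|$. Let $\rho(\ell)$ and $\omega(\ell)$ be the values of $\rho_1$ and $\rho_*^2$ for the activation $\sigma(\ell\,\cdot)$. Since $\sigma$ is odd, the Hermite expansion gives
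$$K(z,z')=\rho(\ell)\rho(\ell')\langle\hat z,\hat z'\rangle+O\big(\ell\ell'|\langle\hat z,\hat z'\rangle|^3\big).$$
Let $\tilde K$ be the first term plus $\operatorname{diag}(\omega(\ell_i))$ on the training block. Then $\mathbb E\|K-\tilde K\|_{\rm HS}^2=O(m^2d^{-3})$.

Apart from the linear term $\operatorname{tr}(SK)/m$ in $\Lambda$, each normalized trace in question is $C/\sqrt m$-Lipschitz in $K$ for the Hilbert–Schmidt norm. Replacing $K$ by $\tilde K$ therefore costs $O_{\mathbb P}(1/m)$. In the linear term, the replacement removes
$$\operatorname{tr}\big(P^\perp(K-\tilde K)\big)/m=\rho_*^2+O(1/d),$$
which we keep separately.

Next replace the pairs $(\rho(\ell_i),\omega(\ell_i))$ by $(\rho_1\ell_i,\rho_*^2)$. Both families are independent across $i$ and independent of the directions $\hat z_i$. Both have mean $(\rho_1,\rho_*^2)+O(1/d)$ and variance $O(1/d)$.

Changing one pair is a perturbation of rank at most two, so the first two derivatives of a normalized trace in that pair are $O(1/m)$. Replacing the pairs one at a time thus changes the conditional mean by $O(1/d)$. By the Efron–Stein inequality, the conditional variance is $O(1/(md))$.

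The test block enters only through
$$m\int\rho(\ell)^2\hat z\hat z^Td\pi=\big(\varpi+O(1/d)\big)I.$$
We may therefore use the operator $\rho_1^2ZZ^*+\rho_*^2P$.

*Evaluation.* In the singular basis of the inputs, this operator splits into blocks
$$\begin{pmatrix}k&\varrho\\\varrho&\varpi\end{pmatrix},$$
one for each eigenvalue $k$ of the training block. There are $d$ test coordinates in all. So we add $d-n$ uncoupled ones, or remove $n-d$ of them from blocks with $\varrho=0$.

The traces are now linear spectral statistics of a Wishart matrix, for functions analytic near $[0,\infty)$. After normalization, they are within $O_{\mathbb P}(1/m)$ of their Marchenko–Pastur values at the ratio $n/d$ (Bai & Silverstein, 2004). This gives $\Lambda$, $\Omega$ and
$$\bar{\mathcal E}_{\rm train}=\mathbb E\frac{\sigma_\nu^2+a^2k}{(1+\chi k)^2},$$
$$\bar{\mathcal E}_{\rm gen}=\sigma_\nu^2+a^2(\rho_1^2+\rho_*^2)+\alpha\,\mathbb E\Big[\frac{\chi^2\varrho^2(\sigma_\nu^2+a^2k)}{(1+\chi k)^2}-\frac{2a^2\chi\varrho^2}{1+\chi k}\Big].$$
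The Marchenko–Pastur equation can be written as
$$N=1+(\rho_1^2+\rho_*^2)\chi-\alpha\,\mathbb E\frac{\chi^2\varrho^2}{1+\chi k}.$$
Differentiating this equation and the definition of $N$ gives (9).

*The variance.* The same replacements change $v_m$ by $o_{\mathbb P}(1)$. For Gaussian noise, each block contributes $\operatorname{Var}(R\mid k)$ to $\operatorname{Var}\mathcal L$. Each uncoupled test coordinate contributes $s_2^2a^4\varpi^2/2$.

The part of $\mathcal L$ that is quadratic in $\nu$ is $\frac12\nu^T\mathsf Q\nu$, where $\mathsf Q$ has eigenvalues $Q(k)$. For general noise, the variance gains the term
$$\tfrac14(\mathbb E\nu_1^4-3\sigma_\nu^4)\sum_i\mathsf Q_{ii}^2.$$
The eigenvectors of $\mathsf Q$ are Haar distributed, so $n^{-1}\sum_i\mathsf Q_{ii}^2-(\mathbb EQ(k))^2\to0$ in probability. This proves (10).

*Positivity.* Inequality (17) extends to the penalties of Theorem 4.3 by letting $\varepsilon\to0$. Since $\mathbb E\nu_1^4\ge\sigma_\nu^4$, it gives
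$$v_m\ge\tfrac12\alpha\sigma_\nu^4\operatorname{Var}Q(k)-o(1).$$
For the generalization error,
$$Q(k)=\frac{2\chi^2\varpi(k-\rho_*^2)-\dot\chi k}{(1+\chi k)^2}.$$
If $\rho_1\rho_*\neq0$, this rational function is nonzero at $k=0$ and vanishes at infinity, so it is not constant. The limit law of $k$ has a continuous part, so $\operatorname{Var}Q(k)$ has a positive limit. ∎
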